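# Expected Improvement Is Optimal up to a Constant Factor in the Budget for Noise-Free Matérn Bandits with D > 2ν

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal strategy for maximising a draw from a Gaussian process plans all of its remaining evaluations. In practice it is usually replaced by expected improvement (EI), which plans only one. We bound the cost of this replacement when observations are exact and the prior is a known Matérn-type process of smoothness $\nu$ on $[0,1]^D$. If $D>2\nu$, the expected regret of EI after $T$ evaluations is $O(\exp(-cT^{2\nu/(2\nu+D)}))$. For a zero-mean prior we give a lower bound of the same form for every strategy. Hence, when $D>2\nu$, EI with a constant multiple of $T$ evaluations does at least as well as the optimal strategy with $T$. If $D\le2\nu$, we prove the weaker bound $O(\exp(-c\sqrt T/\operatorname{polylog}T))$. To our knowledge, all earlier rates for EI under these priors were polynomial.

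## 1 INTRODUCTION

In a Gaussian process bandit problem, a reward function is drawn from a known prior. A player evaluates it at $T$ arms and keeps the best value found. This is a standard model for tuning an expensive deterministic simulator: the arms are the parameter settings, and the kernel describes how similar their outputs are expected to be.

The best strategy is given by a dynamic program with $T$ nested maximisations and integrals, which is rarely computable. The usual substitute is to play the arm with the largest expected improvement over the current best value (Močkus, 1975; Jones et al., 1998). This rule is not optimal, and multi-step rules have been proposed to improve on it (Ginsbourger and Le Riche, 2009; Osborne et al., 2009). In related problems where the optimum can be computed, one-step rules come surprisingly close to it (Frazier, 2018, Section 4.4). We ask how many evaluations full planning can save.

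Grünewälder et al. (2010) bounded the regret of the optimal strategy by that of a fixed grid, and obtained a polynomial rate. Their nearly matching lower bound uses a kernel constructed for the horizon $T$. For a fixed kernel, specially designed algorithms can be much faster. This is known for Brownian motion (Calvin et al., 2017; Grill et al., 2018), and for smooth processes with constants that depend on the draw (de Freitas et al., 2012).

Less is known about EI. Vazquez and Bect (2010) proved its consistency. Bull (2011) proved the rate $T^{-\min(\nu,1)/D}$, up to logarithms, for functions in the reproducing kernel Hilbert space (RKHS). Wang et al. (2025) studied EI under the prior, again with polynomial rates for Matérn kernels.

The difficulty is that EI compares arms with the best value seen, which may be far below the maximum. It can spend many evaluations on a peak that it later abandons. An exponentially small bound on the expected regret requires control of this waste even on exponentially rare draws.

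Our proof has three ingredients. First, the dyadic cubes that are nearly optimal at their own scale form a small tree, except with exponentially small probability. Second, chaining along this tree shows that the posterior regret, measured by its moment of order $1/2$, is not much larger than the best one-step improvement. Third, a martingale argument limits how often, and by how much, the posterior regret can rise again after it has fallen.

## 2 MAIN RESULTS

Consider a Matérn-type prior of smoothness $\nu>0$, as defined in Section 4, and take its mean to be zero for this summary. Let $R_T^{\rm EI}$ and $R_T^*$ be the expected regrets of EI and of the optimal strategy after $T$ exact evaluations. The main result, Theorem 4.2, is that for $T\ge2$

$$
R_T^{\rm EI}\le
\begin{cases}
C\exp\big(-c\,T^{2\nu/(2\nu+D)}\big)&\text{if }D>2\nu,\\[2pt]
C\exp\big(-c\sqrt T/(\log T)^{a/2}\big)&\text{if }D\le2\nu,
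\end{cases}
$$

where $a$ depends only on $\nu$ and $D$. This is ordinary EI, computed from the true prior. It has no added exploration and does not know $T$. It suffices to maximise the criterion within a constant factor.

To compare EI with the optimal strategy, we prove in Theorem 4.8 that, for all $\nu$ and $D$,

$$R_T^*\ge\exp\big(-C\,T^{2\nu/(2\nu+D)}\big).$$

When $D>2\nu$, there is therefore an integer $C$, depending on the prior, such that

$$R^{\rm EI}_{CT}\le R_T^*\qquad\text{for every }T\ge1.$$

The condition covers every $\nu<1$ in dimension at least two, Matérn-3/2 in dimension at least four, and Matérn-5/2 in dimension at least six. When $D=2\nu$, as for the one-dimensional Ornstein–Uhlenbeck process, we obtain a polylogarithmic factor in the budget. When $D<2\nu$, our upper and lower exponents differ.

For $\nu<1$, the bound of Grünewälder et al. (2010) on the optimal strategy is $O(T^{-\nu/D}\sqrt{\log T})$. Our result shows that even the one-step strategy is faster than every power of $T$. The proof also gives a guarantee for stopping when the expected improvement becomes small (Corollary 4.7).

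## 3 BACKGROUND

### 3.1 GAUSSIAN PROCESSES

We write $\bar\Phi$ for the upper tail of the standard normal law.

#### 3.1.1 Suprema

Let $g$ be a separable centred Gaussian process with standard deviations at most $\sigma$. Let $N(\varepsilon)$ be its packing number in the distance $\|g(x)-g(y)\|_{L^2}$. Dudley's bound and the Borell–TIS inequality state that

$$
\mathbb E\sup g\le C\int_0^\sigma\sqrt{\log N(\varepsilon)}\,d\varepsilon,
\qquad
\mathbb P(\sup g\ge\mathbb E\sup g+u)\le e^{-u^2/(2\sigma^2)}
\tag{1}
$$

for $u>0$, whenever the integral is finite (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1).

#### 3.1.2 Shifts and Small Balls

Let $\phi$ belong to the RKHS $\mathcal H$ of a Gaussian process, and let $E$ be a measurable set of paths. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P(E+\phi)\ge\mathbb P(E)^2\exp(-\|\phi\|_{\mathcal H}^2).\tag{2}$$

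Suppose that the unit ball of $\mathcal H$ has metric entropy $O(\varepsilon^{-p})$ in the supremum norm, with $0<p<2$. Then the centred process satisfies $-\log\mathbb P(\|g\|_\infty\le\delta)=O(\delta^{-2p/(2-p)})$ (Li and Linde, 1999). For the Sobolev space $H^{\nu+D/2}([0,1]^D)$ one can take $p=D/(\nu+D/2)$ (Edmunds and Triebel, 1996, Section 3.3). In that case

$$\mathbb P(\|g\|_\infty\le\delta)\ge\exp(-C\delta^{-D/\nu}),\qquad0<\delta\le1.\tag{3}$$

#### 3.1.3 The Posterior Process

Given exact observations at adaptively chosen points, the posterior is the Gaussian process obtained by treating those points as fixed. Conditioning does not increase the variance of any linear combination of values. The posterior RKHS consists of the functions in $\mathcal H$ that vanish at the observed points, with the same norm.

### 3.2 MARTINGALES

We use Ville's inequality: a nonnegative supermartingale with initial mean at most $1$ ever reaches level $u$ with probability at most $1/u$.

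## 4 THE BANDIT GAME WITH A MATÉRN-TYPE PRIOR

The reward $r$ is a Gaussian process on $X=[0,1]^D$ with mean $\mu$ and covariance $k$. We make two assumptions.

**(A1)** The mean $\mu$ is Hölder continuous with some positive exponent.

**(A2)** For some $\nu>0$, the RKHS $\mathcal H$ of $k$ is the space of restrictions to $X$ of functions in $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm.

Assumption (A2) holds for every stationary kernel whose spectral density lies between two positive multiples of $(1+|\omega|)^{-2\nu-D}$. This includes the Matérn kernels with arbitrary length scales. We put

$$q=\frac{D}{2\nu}.$$

Positive constants $c,C$ may change from line to line. They depend only on the prior and on the tolerance $\gamma$ of Section 4.2.

A *cube of level $j$* is a closed dyadic cube $Q\subset X$ of side $2^{-j}$. Its *weight* is $w_Q=2^{-j\nu}$. A *tree* is a finite set of cubes that contains $X$ and contains the parent of each of its other members. The following consequences of (A2) are proved in Appendix A.

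**Lemma 4.1**

*(a) $\operatorname{Var}(r(x)-r(y))\le C|x-y|^{\min(\nu,1)}$.*

*(b) Every cube $Q$ contains a set $\Gamma_Q$ of $m=m(\nu,D)$ points with the following property. For each $x\in Q$ there are coefficients $\lambda_p$ with $\sum_p|\lambda_p|\le C$ and*

$$\operatorname{Var}\Big(r(x)-\sum_{p\in\Gamma_Q}\lambda_pr(p)\Big)\le Cw_Q^2.$$

*(c) There are smooth functions $0\le\psi_Q\le1$, equal to $1$ on $Q$ and to $0$ outside the open concentric cube of twice the side, such that all finite sums satisfy*

$$\Big\|\sum_Qc_Qw_Q\psi_Q\Big\|_{\mathcal H}^2\le C\sum_Qc_Q^2.$$

At any point, at most $2^D$ of the functions $\psi_Q$ of a given level are nonzero. By (A1) and part (a), we may take $r$ continuous, and by (1), $\|r\|_\infty$ has Gaussian tails.

### 4.1 GAME DEFINITION

The player knows $\mu$ and $k$. In round $t$ the player chooses $x_t\in X$, as a measurable function of the past, and observes $r(x_t)$. Randomised strategies are covered by conditioning on their random seed. Put

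$$M=\max_Xr,\qquad M_t=\max_{i\le t}r(x_i),\qquad\Delta_t=M-M_t.$$

The expected regret after $T$ rounds is $\mathbb E\Delta_T$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the first $t$ rounds. The posterior mean and standard deviation are $\mu_t$ and $\sigma_t$.

### 4.2 THE TWO STRATEGIES

The optimal regret $R_T^*$ is the infimum of $\mathbb E\Delta_T$ over all strategies, which may depend on $T$.

For $t\ge1$ define

$$\operatorname{EI}_t(x)=\mathbb E_t(r(x)-M_t)_+,\qquad e_t=\max_{x\in X}\operatorname{EI}_t(x).$$

Fix $\gamma\in(0,1]$. An *EI strategy* starts at any arm and then chooses arms satisfying

$$\operatorname{EI}_t(x_{t+1})\ge\gamma e_t\qquad\text{for all }t\ge1.$$

Its expected regret is $R_T^{\rm EI}$.

### 4.3 GUARANTEE ON THE PERFORMANCE OF EXPECTED IMPROVEMENT

**Theorem 4.2** *Assume (A1) and (A2). There is $a=a(\nu,D)$ such that, for every EI strategy and every sufficiently large integer $L$,*

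$$T\ge C\big(L^{1+q}+L^2\log^aL\big)\quad\Longrightarrow\quad R_T^{\rm EI}\le Ce^{-L/4}.\tag{4}$$

*Consequently, for all $T\ge2$,*

$$R_T^{\rm EI}\le C\exp\Big(-c\min\Big\{T^{2\nu/(2\nu+D)},\ \frac{\sqrt T}{(\log T)^{a/2}}\Big\}\Big).$$

PROOF. We establish four propositions and then use them to count the rounds played before the posterior regret becomes small.

For a continuous path $r$ with maximum $M$, define the tree

$$\mathcal T_J(r)=\Big\{Q\text{ of level at most }J:\ \max_Qr\ge M-w_Q\Big\}.$$

We will use the following observation:

$$
r(x)\ge M-\delta\ \text{ and }\ \delta\ge2^{-J\nu}
\quad\Longrightarrow\quad
x\in Q\text{ for some }Q\in\mathcal T_J(r)\text{ with }w_Q\le2^\nu\delta.
\tag{5}
$$

To see this, take a cube containing $x$ at the deepest level whose weight is at least $\delta$. If $\delta>1$, take $Q=X$.

Counting nearly optimal cells is standard in continuum-armed bandits (Bubeck et al., 2008; Munos, 2011), and Grill et al. (2018) bound a count of this kind in expectation for Brownian motion. We need an exponential tail for all levels together.

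**Proposition 4.3** *For all $J,n\ge1$, we have $\mathbb P(|\mathcal T_J(r)|\ge n)\le C2^{J\nu}e^{-cn}$.*

PROOF. All cubes in this proof have level at most $J$. By Lemma 4.1(c) and duality, there is $c_0>0$, independent of $J$, such that

$$k(x,y)-c_0^2\sum_Qw_Q^2\psi_Q(x)\psi_Q(y)$$

is positive semidefinite. We may therefore write

$$r=r_0+c_0\sum_Q\xi_Qw_Q\psi_Q,$$

where the $\xi_Q$ are independent standard normal variables and $r_0$ is an independent continuous process.

Let $B_Q$ be Bernoulli variables of parameter $p\in(0,1)$, independent of each other and of everything else. Put $\zeta_Q=\xi_Q-4B_Q/c_0$. Then

$$r=r_0+c_0\sum_Q\zeta_Qw_Q\psi_Q+4\sum_QB_Qw_Q\psi_Q.$$

Let $F_j$ be this expression with the last sum restricted to levels smaller than $j$. Given $r_0$ and all the $\zeta_Q$, the $B_Q$ remain independent. By Bayes' formula, for each $A$ there is $p'\in(0,1)$ such that

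$$\mathbb P(B_Q=1\mid\zeta_Q)\ge p'\quad\text{whenever }\zeta_Q\le A.\tag{6}$$

Fix $\ell$ with $4\cdot2^D\sum_{i>\ell}2^{-i\nu}\le1$. Call a cube $Q$ of level $j$ *spoiled* if either of the following holds:

- $\xi_Q>A$;
- $B_{Q'}=1$ for some $Q'$ of level between $j$ and $j+\ell$ such that $\psi_{Q'}$ is not identically zero on $Q$.

If $Q$ is not spoiled, then $\zeta_Q\le A$, and $r-F_j\le w_Q$ on $Q$.

We bound the number of spoiled cubes by a Peierls argument. A cube is spoiled with probability at most $\varepsilon=\bar\Phi(A)+Cp$. This event involves boundedly many pairs $(\xi_{Q'},B_{Q'})$, and each pair is involved in boundedly many such events. Any family of these events therefore contains an independent subfamily of proportional size. There are at most $2^{2^Dn}$ trees with $n$ cubes, since a tree is determined by listing the children present at each node. Hence the probability that some tree with $n$ cubes has at least $n/2$ spoiled cubes is at most

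$$2^{2^Dn}\,2^n\,\varepsilon^{cn}.$$

Here $c$ does not depend on $A$ or $p$. We fix $A$ large and $p$ small so that this bound is at most $e^{-n}$.

Now fix a number $y$. Call a cube $Q$ of level $j$ *exposed* if $\zeta_Q\le A$ and $\max_QF_j\ge y-3w_Q$. If an exposed cube has $B_Q=1$, then $M>y$, because $r\ge F_j+4w_Q$ on $Q$.

Reveal $r_0$ and all the $\zeta_Q$, and then reveal the $B_Q$ level by level. Whether $Q$ is exposed is known before $B_Q$ is revealed. By (6), the running product of $(1-B_Q)/(1-p')$ over exposed cubes is a supermartingale. Thus

$$\mathbb P(M\le y\text{ and at least }n/2\text{ cubes are exposed})\le(1-p')^{n/2}.$$

If $y$ is the smallest multiple of $2^{-J\nu}$ with $y\ge M$, then every unspoiled cube of $\mathcal T_J(r)$ is exposed. When $|M|\le n$, there are at most $Cn2^{J\nu}$ possible values of this $y$. Finally, a tree with at least $n$ cubes contains a tree with exactly $n$. Therefore

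$$\mathbb P(|\mathcal T_J(r)|\ge n)\le e^{-n}+\mathbb P(|M|>n)+Cn2^{J\nu}(1-p')^{n/2}.\qquad\square$$

The next proposition says that a small tree cannot contain many informative evaluations. It is a multiscale form of the log-determinant argument of Srinivas et al. (2010).

**Proposition 4.4** *Let $\mathcal T$ be a tree and let $z\ge1$. Let $y_1,\dots,y_n$ be fixed points, with $y_i\in Q_i\in\mathcal T$ and*

$$\operatorname{Var}\big(r(y_i)\mid r(y_1),\dots,r(y_{i-1})\big)\ge w_{Q_i}^2/z^2.$$

*Then $n\le Cz^{2q}|\mathcal T|$.*

PROOF. Let $A\ge2$ be a constant chosen below, and let $\ell$ be the least integer with $2^{\ell\nu}\ge Az$. Add to $\mathcal T$ all descendants of its cubes up to $\ell$ generations. The resulting tree $\mathcal T'$ has at most $C(Az)^{2q}|\mathcal T|$ cubes.

Let $Q_i'$ be a descendant of $Q_i$ in generation $\ell$ that contains $y_i$. Define

$$Y_i=\frac{r(y_i)}{w_{Q_i'}},\qquad Z_{Q,p}=\frac{r(p)}{w_Q}+\eta_{Q,p}\quad(Q\in\mathcal T',\ p\in\Gamma_Q),$$

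where the $\eta_{Q,p}$ are independent standard normal variables, independent of $r$.

The covariance determinant of a Gaussian vector is the product of its successive conditional variances, in any order. Listing the $Y_i$ first gives

$$\det\operatorname{Cov}(Y,Z)\ge A^{2n}.$$

Now list the $Z_{Q,p}$ first, with parents before children. The variables of the root have bounded variance. By Lemma 4.1(b), every other $Z_{Q,p}$ is predicted with bounded error variance by the variables of the parent of $Q$. Likewise $Y_i$ is predicted by the variables of $Q_i'$. Hence

$$\det\operatorname{Cov}(Y,Z)\le C_0^{\,n+m|\mathcal T'|},$$

with $C_0\ge2$ independent of $A$. Taking $A=C_0$ gives $n\le m|\mathcal T'|$. $\square$

From now on $L$ is a large integer and $K=40$. Let $J$ be the least integer such that

$$\varepsilon_0:=2^{-J\nu}\le K^{-8L}.$$

By Proposition 4.3, there is a constant $C_1$ such that the event

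$$\mathcal G=\{|\mathcal T_J(r)|\le C_1L\}$$

has probability at least $1-e^{-L}$. Call a time $t$ *regular* if $\mathbb P_t(\mathcal G^c)\le1/8$. Since $\mathbb P_t(\mathcal G^c)$ is a martingale,

$$\mathbb P(\text{some time is not regular})\le8e^{-L}.\tag{7}$$

We measure the posterior regret by $U_t^2$, where

$$U_t=\mathbb E_t\sqrt{\Delta_t}.$$

The square root reduces the contribution of very unlikely large improvements. Set $b=m+2q$ and $a=(3b+1)/2$. The next proposition is the link between one-step improvement and regret.

**Proposition 4.5** *For any strategy and at every regular time,*

$$U_t^2\le\Lambda\max(e_t,K^{-4L}),\qquad\text{where }\Lambda=CL\log^aL.$$

PROOF. We work under $\mathbb P_t$. Put $\bar e=\max(e_t,K^{-4L})$ and $g=r-\mu_t$. Let $v_0$ be a median of $\Delta_t$. We claim that

$$\mathbb P_t(\Delta_t\ge v)\le CL\,\frac{\bar e}{v}\log^a\frac v{\bar e}\qquad\text{for all }v\ge\max(v_0,10\bar e).\tag{8}$$

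Fix such a $v$ and put $y=M_t+v$. Then $\mathbb P_t(M\le y)\ge1/2$.

*Arms of very small variance.* Jensen's inequality gives $\mu_t\le M_t+e_t$. Thus $r(x)\ge y$ requires $g(x)\ge v/2$. By Lemma 4.1(a) and Dudley's bound, the supremum of $g$ over $\{\sigma_t\le\varepsilon_0\}$ has mean at most $C\sqrt{\varepsilon_0}\le C\bar e$. This supremum is nonnegative, since $g(x_1)=0$. By Markov's inequality, these arms contribute at most $C\bar e/v$ to (8).

*The remaining arms.* Where $\sigma_t(x)>\varepsilon_0$, define

$$G(x)=\frac{g(x)}{\sigma_t(x)},\qquad z(x)=\frac{y-\mu_t(x)}{\sigma_t(x)}.$$

Markov's inequality gives $\bar\Phi(z(x))\le\bar e/v$. Hence $z(x)\ge z_0$, where $z_0=\bar\Phi^{-1}(\bar e/v)>1$. Partition these arms into the sets

$$A_z=\{x:\sigma_t(x)>\varepsilon_0,\ z\le z(x)<z+1\},\qquad z=z_0,z_0+1,\dots$$

We first show that the packing numbers of $G$ on $A_z$ satisfy

$$N(\varepsilon)\le CL(z/\varepsilon)^b,\qquad0<\varepsilon\le1.\tag{9}$$

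Take a finite $\varepsilon$-separated subset of $A_z$. The probability that $G<-2$ on more than half of it is at most $2\bar\Phi(2)<1/8$. Since $t$ is regular, there exists a path in $\mathcal G$ for which $M\le y$ and $G\ge-2$ on at least half of the subset. Fix this path and retain those points. Each of them satisfies

$$r(x)\ge y-(z+3)\sigma_t(x)\ge M-4z\sigma_t(x).$$

By (5), each lies in one of at most $C_1L$ cubes, and its cube has weight at most $Cz\sigma_t(x)$.

Subdivide these cubes $\ell$ times, where $2^{\ell\nu}$ is of order $z/\varepsilon$ with a sufficiently large constant. This gives at most $CL(z/\varepsilon)^{2q}$ cubes. Let $Q$ be the subdivided cube assigned to a retained point $x$. Lemma 4.1(b) remains valid under the posterior. It shows that $G(x)$ is within $L^2$ distance $\varepsilon/4$ of the span of $\{g(p):p\in\Gamma_Q\}$.

For the points assigned to $Q$, the orthogonal projections onto this span are $\varepsilon/2$-separated. They lie in a unit ball of dimension at most $m$, so there are at most $(1+4/\varepsilon)^m$ of them. This proves (9).

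We next apply a standard argument for processes with polynomial packing numbers (compare Talagrand, 1994) to obtain

$$\mathbb P_t\Big(\sup_{A_z}G\ge z\Big)\le CLz^{3b}e^{-z^2/2}.\tag{10}$$

This is trivial if $z^2\le2\log L$. Otherwise, cover $A_z$ by $CLz^{3b}$ balls of radius $z^{-2}$ in the distance of $G$. On a ball with centre $x'$, Dudley's bound and (9) give

$$\mathbb E_t\sup\,(G-G(x'))\le C/z.$$

By (1), this supremum exceeds $(C+1)/z$ with probability at most $e^{-z^2/2}$. Also,

$$\mathbb P_t\big(G(x')\ge z-(C+1)/z\big)\le e^{C+1}e^{-z^2/2}.$$

A union bound over the balls proves (10).

Summing (10) over $z=z_0,z_0+1,\dots$ gives at most

$$CLz_0^{3b}e^{-z_0^2/2}\le CLz_0^{3b+1}\bar\Phi(z_0).$$

Since $z_0^2\le2\log(v/\bar e)$, this proves (8).

If $v_0\ge10\bar e$, apply (8) at $v=v_0$, where its left side is at least $1/2$. In either case we get $v_0\le\Lambda_0\bar e$, with $\Lambda_0=CL\log^aL\ge10$. Integrating (8) now yields

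$$U_t\le\sqrt{\bar e}\Big(\sqrt{\Lambda_0}+CL\int_{\Lambda_0}^\infty\frac{\log^aw}{w^{3/2}}\,dw\Big)\le C\sqrt{\Lambda_0\bar e}.\qquad\square$$

The posterior regret can rise as well as fall. We now give it a coarse scale $u_t$, together with a clock $W(t)$ that records the total movement of that scale. Let

$$\rho=\inf\{t\ge1:U_t\le K^{-L}\}.$$

**Proposition 4.6** *On the event $\{U_1\le K^L\}$, one can define for $t<\rho$ adapted variables $u_t\ge K^{-2L}$ and nondecreasing integers $W(t)\ge0$ such that:*

*(a) $K^{-2}u_t\le U_t^2\le K^2u_t$.*

*(b) If $t\le t'<\rho$ and $w=W(t')-W(t)$, then*

$$M_{t'}+4U_{t'}^2-M_t\le K^{3w+3}u_t.$$

*If $w=0$, then also $u_{t'}=u_t$.*

*(c) Outside an event of probability at most $e^{-L}$, we have $W(t)\le6L$ for all $t<\rho$.*

PROOF. We construct stopping times $\tau_i$ and integers $n_i$ with $U_{\tau_i}\le K^{n_i}$. Start with $\tau_0=1$ and $n_0=L$. Given $\tau_i<\infty$, consider the martingale

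$$V_t=\mathbb E_t\sqrt{M-M_{\tau_i}},\qquad t\ge\tau_i.$$

It starts at $U_{\tau_i}$ and satisfies

$$U_t\le V_t,\qquad M_t-M_{\tau_i}\le V_t^2.\tag{11}$$

Let $\tau_{i+1}$ be the first $t\ge\tau_i$ at which $V_t>K^{n_i+1}$ or $U_t\le K^{n_i-1}$. If the first condition holds, put $n_{i+1}=\lceil\log_KV_t\rceil$. Otherwise put $n_{i+1}=n_i-1$. In both cases $U_{\tau_{i+1}}\le K^{n_{i+1}}$.

An interval $[\tau_i,\tau_{i+1})$ may be empty or infinite. An empty interval lowers $n_i$ by one, so infinitely many can occur at the same time $t$ only if $U_t=0$. Each $t<\rho$ therefore lies in exactly one interval $[\tau_i,\tau_{i+1})$. Define

$$u_t=K^{2n_i},\qquad W(t)=W_i:=\sum_{l<i}|n_{l+1}-n_l|.$$

Within this interval, $K^{n_i-1}<U_t\le V_t\le K^{n_i+1}$. This proves (a). Since $U_t>K^{-L}$, it also shows that $n_i\ge-L$.

For (b), let $t$ and $t'$ lie in intervals $i$ and $i'$. Then $i'-i\le w$, and $n_l\le n_i+w$ for $i\le l\le i'$. By (11), the best observed value increases by at most $K^{2\max(n_l,n_{l+1})+2}$ between $\tau_l$ and $\tau_{l+1}$. It increases by at most $K^{2n_{i'}+2}$ between $\tau_{i'}$ and $t'$. Hence

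$$M_{t'}+4U_{t'}^2-M_t\le(w+5)K^{2w+2}u_t\le K^{3w+3}u_t.$$

If $w=0$, then $i'=i$.

For (c), note that $d_i=n_{i+1}-n_i$ is either $-1$ or at least $2$. By Ville's inequality applied to $V$, the conditional probability that $d_i=j\ge2$ is at most $K^{1-j}$. Thus

$$\mathbb E_{\tau_i}\Big[2^{d_i}(3/2)^{|d_i|}\mathbf 1_{\tau_{i+1}<\infty}\Big]\le\frac34+\sum_{j\ge2}3^jK^{1-j}=\frac34+\frac9{37}<1.$$

So $2^{n_i}(3/2)^{W_i}\mathbf 1_{\tau_i<\infty}$ is a supermartingale starting at $2^L$. Except with probability at most $e^{-L}$, it stays below $2^Le^L$. Whenever $n_i\ge-L$, we then have $(3/2)^{W_i}\le(4e)^L$, and hence $W_i\le6L$. $\square$

We now return to the EI strategy and bound $\mathbb P(\rho>T)$. By (7), Markov's inequality for $U_1$ and Proposition 4.6(c), we may discard events of total probability at most $Ce^{-L}$ and assume that:

- every time is regular;
- $U_1\le K^L$;
- $W(t)\le6L$ for all $t<\rho$.

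Suppose also that $\rho>T$. For $t\le T$ we have $U_t^2>K^{-2L}>\Lambda K^{-4L}$. Propositions 4.5 and 4.6(a) then give

$$\operatorname{EI}_t(x_{t+1})\ge u_t/\Lambda',\qquad\text{where }\Lambda'=K^2\Lambda/\gamma.\tag{12}$$

Put $s_t=\sigma_t(x_{t+1})$. Call step $t$ *fine* if $s_t\le u_t$, and *coarse* otherwise. Fine steps are limited by the progress they make. Coarse steps are limited by the information they gather.

*Counting fine steps.* Put $I_t=M_{t+1}-M_t$ and

$$Y_t=\min\{I_t/(2u_t),1\},$$

with $Y_t=0$ when $u_t$ is undefined. We claim that every fine step satisfies

$$\mathbb E_tY_t\ge\frac1{4\Lambda'}.\tag{13}$$

Under $\mathbb P_t$ we have $I_t=(d+s_t\xi)_+$, where $d=\mu_t(x_{t+1})-M_t$ and $\xi$ is standard normal. If $d\ge u_t$, then $\mathbb E_tY_t\ge1/4$. If $d<u_t$ and $s_t=0$, then (13) follows directly from (12). If $d<u_t$ and $s_t>0$, log-concavity of $\bar\Phi$ gives, for every $v\ge0$,

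$$\frac{\mathbb P_t(I_t>v+2u_t)}{\mathbb P_t(I_t>v)}\le\frac{\bar\Phi(u_t/s_t)}{\bar\Phi(-u_t/s_t)}\le\frac12.$$

Integrating over $v$ gives $\mathbb E_t\min(I_t,2u_t)\ge\mathbb E_tI_t/2$. Together with (12), this proves (13).

By Proposition 4.6(b), the $Y_t$ sum to at most $K^3+1$ over the times $t\le T$ with a given value of $W(t)$. The extra $1$ accounts for the last such time. Hence $\sum_{t\le T}Y_t\le CL$.

Since $0\le Y_t\le1$, we have $\mathbb E_te^{-Y_t}\le\exp(-\mathbb E_tY_t/2)$. So the process $\exp\sum_t(\mathbb E_tY_t/2-Y_t)$ is a supermartingale. Outside a further event of probability at most $e^{-L}$,

$$\sum_{t\le T}\mathbb E_tY_t\le2\sum_{t\le T}Y_t+2L\le CL.$$

By (13), the number of fine steps is at most

$$C\Lambda'L\le CL^2\log^aL.\tag{14}$$

*Counting coarse steps.* Call step $t$ *favourable* if $r(x_{t+1})\ge\mu_t(x_{t+1})$. Each step is favourable with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ steps are favourable, except with probability at most $e^{-T/8}$. It is therefore enough to count the favourable coarse steps.

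If $\mu_t(x_{t+1})=M_t-zs_t$ with $z\ge0$, then $\operatorname{EI}_t(x_{t+1})\le s_te^{-z^2/2}$. By (12), every favourable coarse step thus satisfies

$$r(x_{t+1})\ge M_t-s_t\sqrt{2\log(\Lambda's_t/u_t)}.\tag{15}$$

Assign such a step to the class $\kappa\in\{1,2,4,\dots\}$ for which

$$K^{3(\kappa-1)}<s_t/u_t\le K^{3(2\kappa-1)}.$$

Since $s_t\le C$ and $u_t\ge K^{-2L}$, only classes $\kappa\le L$ occur. Divide class $\kappa$ into groups according to the value of $\lfloor W(t)/\kappa\rfloor$. There are at most $7L/\kappa$ groups.

Fix a group and let $t'$ be its last member. Every other member $t$ has $W(t')-W(t)\le\kappa-1$. Proposition 4.6(b) gives

$$M_{t'}+4U_{t'}^2-M_t\le K^{3\kappa}u_t\le K^3s_t.$$

Combining this with (15), we obtain

$$r(x_{t+1})\ge M_{t'}+4U_{t'}^2-z_\kappa s_t,\qquad z_\kappa=C\sqrt{\kappa+\log L}.\tag{16}$$

All quantities in (16) are known at time $t'$. By Markov's inequality, $\mathbb P_{t'}(\Delta_{t'}>4U_{t'}^2)\le1/2$. Since $t'$ is regular, there exists a path $\tilde r\in\mathcal G$ that agrees with the first $t'$ observations and has maximum at most $M_{t'}+4U_{t'}^2$.

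The path $\tilde r$ need not be the true reward. This is what allows us to count evaluations spent on a peak that is later abandoned.

We have $s_t>u_t\ge\varepsilon_0$. By (5) and (16), for each member $t<t'$ of the group, $x_{t+1}$ lies in a cube of $\mathcal T_J(\tilde r)$ of weight at most $2^\nu z_\kappa s_t$. Regard these arms as fixed points. The variance at $x_{t+1}$, given only the earlier arms of the group, is at least $s_t^2$. Proposition 4.4 therefore bounds the size of the group by

$$1+CLz_\kappa^{2q}\le CL(\kappa+\log L)^q.$$

Summing over groups and classes, the number of favourable coarse steps is at most

$$C\sum_{\kappa\in\{1,2,4,\dots\},\ \kappa\le L}\frac{L^2}{\kappa}(\kappa+\log L)^q\le C\big(L^{1+q}+L^2\log^aL\big).\tag{17}$$

Here $\sum_\kappa\kappa^{q-1}$ is $O(L^{q-1})$ if $q>1$ and $O(\log L)$ if $q\le1$. We also used $a\ge\max(q,1)$.

*Conclusion.* Let $T$ satisfy the condition in (4) with a sufficiently large constant. Then (14) and (17) sum to less than $T/4$, which contradicts the number of favourable steps. Also $e^{-T/8}\le e^{-L}$. Hence $\mathbb P(\rho>T)\le Ce^{-L}$.

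Since $\Delta_t$ is nonincreasing,

$$\mathbb E\sqrt{\Delta_T}\le\mathbb E[U_\rho\mathbf 1_{\rho\le T}]+\mathbb E[\sqrt{\Delta_1}\mathbf 1_{\rho>T}]\le K^{-L}+Ce^{-L/2}.$$

Finally, the Cauchy–Schwarz inequality gives

$$\mathbb E\Delta_T\le\big(\mathbb E\Delta_T^{1/2}\big)^{1/2}\big(\mathbb E\Delta_1^{3/2}\big)^{1/2}\le Ce^{-L/4}.$$

This proves (4). Taking the largest admissible $L$ gives the second assertion, since $1/(1+q)=2\nu/(2\nu+D)$. $\square$

Jones et al. (1998) proposed stopping when the largest expected improvement is small. Proposition 4.5 gives a guarantee for this rule with an absolute threshold.

**Corollary 4.7** *Assume (A1) and (A2). Stop an EI strategy at the first time $S$ with $e_S\le\varepsilon$. Then $S$ is finite almost surely, and for all sufficiently small $\varepsilon>0$,*

$$\big(\mathbb E\sqrt{\Delta_S}\big)^2\le C\varepsilon\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^a.$$

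PROOF. Since $e_T\le\mathbb E_T\Delta_T$, we have $\mathbb P(S>T)\le R_T^{\rm EI}/\varepsilon\to0$. Take $L=\lceil\log(1/\varepsilon)\rceil$. If $S$ is regular, Proposition 4.5 gives $U_S\le\sqrt{\Lambda\varepsilon}$. By (7) and the Cauchy–Schwarz inequality, the event that $S$ is not regular contributes at most $C\sqrt\varepsilon$ to $\mathbb E\sqrt{\Delta_S}$. $\square$

### 4.4 A LOWER BOUND

The lower bound comes from rewards that are almost flat apart from one narrow peak. It balances a small-ball probability against the cost of a shift, as in the concentration function of van der Vaart and van Zanten (2008).

**Theorem 4.8** *Assume (A2) and $\mu\in\mathcal H$. Then, for every $T\ge1$,*

$$R_T^*\ge\exp\big(-CT^{2\nu/(2\nu+D)}\big).$$

PROOF. Fix a strategy and $\delta\in(0,1]$. Let $E$ be the set of paths with supremum norm at most $\delta$. By (3), and by (2) applied to the shift by $-\mu$,

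$$\mathbb P(r\in E)\ge\exp(-C\delta^{-D/\nu}).$$

Let $j$ be the least integer with $2^{jD}>2^DT$. After $T$ rounds there is a cube $Q$ of level $j$ such that $\psi_Q$ vanishes at every arm played. Choose the first such cube in a fixed order, and put $\phi=3\delta\psi_Q$.

This function belongs to the posterior RKHS. Lemma 4.1(c) gives $\|\phi\|_{\mathcal H}^2\le C\delta^2T^{2\nu/D}$. If $r\in E+\phi$, then $M_T\le\delta$ and $M\ge2\delta$. Applying (2) under the posterior yields

$$\mathbb P_T(\Delta_T\ge\delta)\ge\mathbb P_T(r\in E)^2\exp(-C\delta^2T^{2\nu/D}).$$

Taking expectations and using Jensen's inequality,

$$\mathbb E\Delta_T\ge\delta\exp\big(-C\delta^{-D/\nu}-C\delta^2T^{2\nu/D}\big).$$

Choose $\delta=T^{-2\nu^2/(D(2\nu+D))}$. Both terms in the exponent are then of order $T^{2\nu/(2\nu+D)}$, and the prefactor is absorbed by increasing $C$. $\square$

**Corollary 4.9** *Assume (A2) and $\mu\in\mathcal H$. For every EI strategy and every $T\ge1$,*

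$$R_{T'}^{\rm EI}\le R_T^*\qquad\text{whenever}\qquad T'\ge C\big(T+T^{4\nu/(2\nu+D)}\log^a(T+2)\big).$$

*In particular, if $D>2\nu$, then $T'\ge CT$ suffices.*

PROOF. Functions in $\mathcal H$ are Hölder continuous, so (A1) holds. Apply (4) with $L=\lceil C'T^{1/(1+q)}\rceil$. For $C'$ large enough, $Ce^{-L/4}$ is below the bound of Theorem 4.8. When $D>2\nu$, the exponent $4\nu/(2\nu+D)$ is less than one. $\square$

## 5 CONCLUSIONS AND FUTURE WORK

With exact observations and a known Matérn-type prior, the expected regret of EI decays at a stretched-exponential rate for every smoothness and dimension. When $D>2\nu$ and the mean lies in the RKHS, planning the whole horizon saves at most a constant factor in the number of evaluations. This compares budgets, and does not bound the ratio of the two regrets at equal budget. The constant depends on the prior, including its dimension, and our proof does not make it small.

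We have not proved constant-factor optimality when $D\le2\nu$. The obstacle is the term $L^2\log^aL$ in (4). It arises because we allow a new tree of order $L$ cubes each time the posterior regret changes scale. Removing it would require a bound on the combined size of these trees.

The proof also uses the true posterior throughout, so estimated or misspecified kernels need further arguments. The Gaussian kernel falls outside (A2) and is not covered.

## A Sobolev computations

We prove Lemma 4.1. For a finitely supported signed measure $\lambda$ on $X$, assumption (A2) and duality give

$$
\operatorname{Var}\int r\,d\lambda
=\sup_{\|\phi\|_{\mathcal H}\le1}\Big(\int\phi\,d\lambda\Big)^2
\le C\int_{\mathbb R^D}\frac{|\hat\lambda(\omega)|^2}{(1+|\omega|)^{2\nu+D}}\,d\omega.
\tag{18}
$$

For (a), apply (18) with the bound

$$|e^{i\omega\cdot x}-e^{i\omega\cdot y}|^2\le C(|\omega||x-y|)^{\min(\nu,1)}.$$

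For (b), fix an integer $n>\nu$. Let $\Gamma_Q$ be the regular grid in $Q$ with $n+1$ points in each direction, so that $m=(n+1)^D$. Take the $\lambda_p$ to be the tensor Lagrange interpolation weights at $x$. They are uniformly bounded and reproduce polynomials of degree at most $n$.

If $Q$ has side $h$, Taylor's formula bounds the interpolation error for $e^{i\omega\cdot x}$ by $C\min\{1,(h|\omega|)^{n+1}\}$. By (18), the error variance is at most

$$C\int\min\{1,(h|\omega|)^{2n+2}\}\,|\omega|^{-2\nu-D}\,d\omega\le Ch^{2\nu}.$$

For (c), fix a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]^D$ and compactly supported in $(-1/2,3/2)^D$. Obtain each $\psi_Q$ from it by translation and dilation. Put $\beta=\nu+D/2$ and

$$f_j=\sum_{Q\text{ of level }j}c_Qw_Q\psi_Q,\qquad A_j^2=\sum_{Q\text{ of level }j}c_Q^2.$$

Scaling and bounded overlap give $\|f_j\|_{H^s(\mathbb R^D)}\le C_s2^{j(s-\beta)}A_j$ for integers $s\ge0$. Interpolation extends this to all real $s\ge0$. For $i\le j$ we therefore have

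$$|\langle f_i,f_j\rangle_{H^\beta}|\le\|f_i\|_{H^{2\beta}}\|f_j\|_{L^2}\le C2^{-\beta(j-i)}A_iA_j.$$

Summing over $i$ and $j$ gives $\|\sum_jf_j\|_{H^\beta}^2\le C\sum_jA_j^2$. Restricting to $X$ and using (A2) proves (c). $\square$
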